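# On the smallest width at which stable recursive schemes detect interacting features

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interactions among $p$ features can be sought by computing statistics of single features and multiplying them recursively, keeping at most $R$ numbers at each step. Lower bounds on $R$ are proved for detecting a weak $k$-way interaction among otherwise independent binary features. They hold for all such schemes that take $o(\log p)$ steps and amplify errors by at most $p^{o(1)}$; the latter property is automatic under sample splitting. Suppose the interaction is of size $o(n^{-a})$, where $n$ is the sample size and $0\le a<1/2$, and the marginal ranks of its features have product about $N$. Then $R\ge N^{2/(3-2a)-o(1)}$, and $R\ge N^{1-o(1)}$ if every multiplication is counted. For interactions of size $n^{-a+o(1)}$, and $n$ between polylogarithmic and polynomial in $p$, the second exponent is attained, and so is the first if the ranks are balanced. In particular, within this class the light bulb problem with vanishing correlation has exponent at least $4/3$.

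*Keywords:* Classification, computational lower bound, feature ranking, hypercontractivity, light bulb problem

## 1. Introduction

Marginal screening (Fan and Lv, 2008) takes time linear in the number, $p$, of features, whereas an exhaustive search for $k$-way interactions takes time of order $p^k$. Hall and Xue (2014) proposed a compromise. Features are ranked singly, the top $\sqrt p$ are multiplied in pairs, and the process may be repeated on the products. They left open how the computing budget is best spent, noted that features ranked below $\sqrt p$ are lost, and raised the possibility of working with groups of features. The underlying question is whether a better recursion, perhaps with groups or more steps, could find at linear cost an interaction whose marginal effects are very weak or absent.

For pairs with no marginal effects this is the light bulb problem of L. Valiant (1988). Hashing gives a saving in the exponent which disappears as the interaction weakens (Dubiner, 2010; Thanei et al., 2018). G. Valiant (2015) obtained a saving which persists, by summing features in groups and using fast matrix multiplication. For an interaction of size about $n^{-a}$, the refinement by Karppa et al. (2018) has exponent $2\omega/(3-2a)$, where $\omega$ is the exponent of matrix multiplication; see also Alman (2019) and Alman and Zhang (2023). The bound $\omega\le9/4$ has recently been announced (OpenAI, 2026), but even $\omega=2$ would leave the exponent at $4/(3-2a)$.

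Existing lower bounds do not explain this value. Those for hashing (Dubiner, 2010; O'Donnell et al., 2014) and for statistical queries (Blum et al., 1994) are nearly quadratic when the interaction is weak, and so are beaten by the algorithms above. Dagan and Shamir (2018) bound memory and communication. The low-degree method (see Wein, 2025) is not designed to distinguish between polynomial running times. The closest work is that of Austrin et al. (2019), who bound the cost of tensor networks that evaluate a prescribed multilinear map exactly. A statistician, however, is free to use any statistic that has power.

Here all statistics in a broad recursive class are treated together. The first step may apply arbitrary functions to single features, and each later step may form arbitrary linear combinations of products. The restrictions are that there be $o(\log p)$ steps and that the computation be stable. For weak interactions among independent binary features, a lower bound is proved on the number of quantities kept, for every order $k$ and for marginal effects ranging from none to almost significant. Under the conditions on sample size and balance in section 3, it is matched by a scheme of the Valiant type. For pairs without marginal effects the exponent is exactly $4/(3-2a)$. If every multiplication is counted then an exhaustive search among top-ranked features is optimal in the class, which justifies the $\sqrt p$ rule. No complexity conjecture is used.

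## 2. Methodology

### 2.1. A model for a weak interaction

Class labels $Y_1,\ldots,Y_n\in\{-1,1\}$ are regarded as fixed, and features $X_{ij}\in\{-1,1\}$ are observed. Write $X_j=(X_{1j},\ldots,X_{nj})$ for the $j$th column. The features are divided into $k\ge2$ known sets, each of size $p$. A tuple $s=(s_1,\ldots,s_k)$, containing one feature from each set, is drawn uniformly and is not observed.

Under the null hypothesis $P_0$, the $X_{ij}$s are independent, uniform and independent of $s$. Under the alternative $P_1$, given $s$, the rows are independent, the features outside $s$ are as under $P_0$, and independently of them $(X_{is_1},\ldots,X_{is_k})$ has mass function proportional to

$$
\Big(1+\rho\,Y_i\prod_{t=1}^kx_t\Big)\prod_{t=1}^k(1+\mu_tY_ix_t),\qquad \mu_t=(2r_t\,n^{-1}\log p)^{1/2}, \tag{1}
$$

where $0\le r_t<1$. This is a logistic model with $k$ main effects and one interaction. Put

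$$
b_t=1-r_t,\qquad b=b_1+\cdots+b_k .
$$

No main effect is individually significant. When $\rho\to0$ and $\log p=o(n)$, feature $s_t$ typically has rank $p^{b_t+o(1)}$ in a marginal ranking, and so $p^b$ is roughly the product of the ranks. The case $k=2$, $r_1=r_2=0$ is the light bulb problem.

### 2.2. Recursive schemes

A *scheme* is a rooted binary tree in which each node $v$ holds a vector $Z_v$, called a list. Its *size*, $L$, is the number of leaves, so that there are $L-1$ later steps. Its *width*, $R$, is the greatest length of a list. All functions and coefficients below may depend on the labels.

#### 2.2.1. Step 1: Summing functions of single features

Each leaf $u$ holds

$$
Z_u=\phi_{u0}+\sum_j\phi_{uj}(X_j), \tag{2}
$$

where $\phi_{u0}$ is a constant vector and the $\phi_{uj}$s are arbitrary vector-valued functions. Thus a feature may be transformed, discarded because its marginal correlation is low, added to a group, or placed in a position determined by hashing its values. Different leaves may use the same data.

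#### 2.2.2. Later steps: Multiplying and reducing

A node $v$ with children $v'$ and $v''$ holds

$$
Z_v=W_v(Z_{v'}\otimes Z_{v''}), \tag{3}
$$

where $W_v$ is an arbitrary fixed matrix. That is, all pairwise products are formed and at most $R$ linear combinations are kept. A single list is multiplied by itself by taking the two subtrees to be identical. The output is $F=c^{\mathrm T}Z_{\rm root}$, for a fixed unit vector $c$.

No charge is made for evaluating (2) or applying $W_v$. In particular, the product of two matrices with $R$ entries each, having $R$ entries itself, is a single step. The scheme is *elementary* if every entry of (3) is a linear form in $Z_{v'}$ times a linear form in $Z_{v''}$. In that case $R$ also bounds the number of multiplications of data-dependent quantities in each step.

### 2.3. Stability

Perturb the scheme by multiplying each summand $\phi_{uj}(X_j)$ by $1+e_{uj}$, and by adding an error to each entry of each list as it is passed to its parent. The $e_{uj}$s and the errors are independent random signs. Let $\tilde Z_v$ be the list then computed at $v$. For $\kappa\ge1$ the scheme is *$\kappa$-stable* if

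$$
E_0(d^{\mathrm T}\tilde Z_v)^2\le\kappa\quad\text{for all nodes }v\text{ and all unit vectors }d. \tag{4}
$$

This says that the lists are roughly standardised and that errors are not greatly amplified. The size of the errors matters little. Since $\tilde Z_v$ is multilinear of degree at most $L$ in them, if (4) holds for errors of size $\sigma\le1$ then it holds as stated with $\kappa\sigma^{-2L}$ in place of $\kappa$.

## 3. Theoretical Properties

The regularity conditions are collected in Appendix A. Condition (A.1) asks that $\log p=o(n)$ and $\rho=o(n^{-a})$, where $0\le a<\frac12$. Condition (A.2) asks that $\rho=n^{-a+o(1)}$, and that $n$ exceed every power of $\log p$ but be smaller than every power of $p$. Condition (A.3) asks that the ranks be balanced; it holds if $k$ is even and the $r_t$s are equal.

**Theorem 1.** *Assume model* (1) *and* (A.1)*, and let $F$ be the output of a $\kappa$-stable scheme of width $R$ and size $L=o(\log p)$. Suppose that, for a fixed $\delta>0$, $\kappa\le p^{\min_tb_t-\delta}$ and either*

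*(a) $\kappa^3R^{3/2-a}\le p^{b-\delta}$; or*

*(b) the scheme is elementary and $\kappa^2R\le p^{b-\delta}$.*

*Then there is a random variable $F^\circ$, with the same distribution under $P_0$ and $P_1$, such that $|F-F^\circ|\le p^{-\delta/5}$ with probability converging to 1 under both.*

Consequently $P_1(F\ge x+2p^{-\delta/5})\le P_0(F\ge x)+o(1)$, uniformly in $x$. If each $r_t=0$, $a=0$, and $\rho\in(0,\frac12]$ is fixed, the proof gives the same conclusion with $b$ replaced by $k(1-24\rho)$ in (a) and (b).

Stability need not be assumed if the sample is split. The statistics concerned are the hierarchical tensors (Hackbusch and Kühn, 2009) of rank at most $R$ in the leaves.

**Proposition 1.** *If the leaves of a scheme depend on disjoint sets of the entries $X_{ij}$, and its output $F$ is not constant, then $(F-E_0F)/(\mathrm{var}_0F)^{1/2}$ is the output of a $4^L$-stable scheme of size $L$ and width at most $R+1$.*

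Say that a sequence of schemes *detects* the interaction if $F$ is bounded in probability under $P_0$ and $F\to\infty$ in probability under $P_1$.

**Theorem 2.** *Assume model* (1)*,* (A.1) *and* (A.2)*, and fix $\delta>0$. The interaction is detected by schemes with bounded $L$ and $\kappa$ that are*

*(a) elementary and of width $O(p^{b+\delta})$; or,*

*(b) if* (A.3) *also holds, of width $O(p^{2b/(3-2a)+\delta})$.*

*In each case the largest entry of the final list determines at most $R$ tuples, and ranking these identifies $s$ with probability converging to 1.*

The next result follows at once from the two theorems.

**Corollary 1.** *Assume model* (1)*,* (A.1) *and* (A.2)*, and consider schemes with $L=o(\log p)$ and $\kappa=p^{o(1)}$. The infimum of the exponents $e$ for which detection is possible with width $p^e$ equals $b$ for elementary schemes. For general schemes it is at least $2b/(3-2a)$, with equality under* (A.3)*.*

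Theorem 1 is proved in Appendix B. Any $k-1$ of the interacting columns resemble noise, and so a signal can arise only at a step where all $k$ first meet. A related decomposition was used for Boolean circuits by Rossman (2008). The main new ingredient is Lemma 1, which bounds the signal created by such a step, whatever its coefficients. Its proof uses a weighting familiar from quantum collision entropy (Renner, 2005), and is in the spirit of Ben-Aroya et al. (2008).

Proposition 1 and Theorem 2 are proved in Appendix C. The grouping construction there is that of G. Valiant (2015) and Karppa et al. (2018), preceded by marginal screening; only its adaptation to (1) and (4) is claimed as new.

## 4. Illustrations

Table 1 lists some values given by Corollary 1, under its assumptions. The last row is obtained by setting the exponent equal to 1, with $k=2$ and $r_1=r_2$.

| | Elementary | General, $a=0$ | General, $a=\frac14$ |
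|---|---|---|---|
| Width for $k=2$, no main effects | $p^2$ | $p^{4/3}$ | $p^{8/5}$ |
| Width for $k=4$, no main effects | $p^4$ | $p^{8/3}$ | $p^{16/5}$ |
| Rank reachable at width $p$, for pairs | $p^{1/2}$ | $p^{3/4}$ | $p^{5/8}$ |

Table 1: Critical widths and ranks, up to factors $p^{o(1)}$.

Three conclusions can be drawn for schemes in this class.

First, no choice of groups or coefficients, and no number of steps within the permitted range, finds a weak pair without main effects at linear width.

Secondly, the threshold $\sqrt p$ of Hall and Xue (2014) is optimal for elementary schemes. General schemes move it to $p^{(3-2a)/4}$ and no further. This gain vanishes as $a\uparrow\frac12$, that is, as the interaction approaches the size at which it becomes statistically undetectable.

Thirdly, by Theorem 1(b), an elementary scheme of size $o(\log p)$ that detects such a pair with $p^{2-\delta}$ multiplications must have $\kappa\ge p^{\delta/2-o(1)}$. Subquadratic cost therefore requires a polynomial amplification of errors. This is a statistical counterpart of the result of Miller (1975), that strongly stable matrix multiplication needs cubically many products.

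## 5. Limitations and discussions

The lower bounds concern tests based on the schemes of section 2, not all algorithms. Data-dependent selection is permitted in Step 1, feature by feature, but later steps must be bilinear. Re-ranking products between steps, as in the multi-step version of Hall and Xue (2014), is therefore not covered. Schemes that reuse data and violate (4) are also not covered. Removing (4) altogether would amount to proving strong lower bounds for general arithmetic circuits.

Some restriction on $\rho$ is needed in view of hashing, since for $\rho=1$ a pair can be found by sorting. The best exponent for fixed $\rho$ is not determined here, nor is the exponent for general schemes when (A.3) fails.

Finally, width is a lower bound on running time but need not equal it. The scheme in Theorem 2(b) multiplies square matrices with about $R$ entries, which takes time $R^{\omega/2+o(1)}$. The time and width exponents of that step agree if $\omega=2$.

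## Appendix A. Conditions for Theorems 1 and 2

All limits are taken as $p\to\infty$, with $n$ and $\rho$ depending on $p$.

(A.1) The quantities $k\ge2$, $r_1,\ldots,r_k\in[0,1)$ and $a\in[0,\frac12)$ are fixed; $\log p=o(n)$; $\rho>0$; and $\rho n^a\to0$.

(A.2) $\rho=n^{-a+o(1)}$, $\log p=n^{o(1)}$ and $n=p^{o(1)}$.

For $A\subseteq[k]=\{1,\ldots,k\}$, put $b_A=\sum_{t\in A}b_t$ and $r_A=\sum_{t\in A}r_t$.

(A.3) For some $J\subset[k]$, both $b_J$ and $b_{J^c}$ are at least $b/(3-2a)$.

For example, (A.1) and (A.2) hold if $n=\lceil\exp\sqrt{\log p}\,\rceil$ and $\rho=n^{-a}/\log n$.

## Appendix B. Proof of Theorem 1

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $\preceq$ is the positive semidefinite order.

### B.1. The signal created by one step

For a function $f$ on a discrete cube, let $\hat f(I)$ denote its Fourier–Walsh coefficients and $\|f\|_q$ its $L^q$ norm under the uniform distribution. The Bonami–Beckner inequality (O'Donnell, 2014, Chapter 9) states that

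$$
\sum_I\epsilon^{|I|}\hat f(I)^2\le\|f\|_{1+\epsilon}^2,\qquad0<\epsilon\le1. \tag{B.1}
$$

Let $E_\rho$ denote expectation when $(x,y)\in\{-1,1\}^{2n}$ has density $\prod_i(1+\rho x_iy_i)$ with respect to the uniform distribution, and let $E$ denote uniform expectation.

**Lemma 1.** *Let $N\ge1$. Let $\alpha(x)$, $\beta(y)$ and $W$ be matrices with at most $N$ rows, such that $\|\alpha(x)\|^2\le N$, $\|\beta(y)\|^2\le N$ and $\|W\|_{\rm op}\le1$. Put $G(x,y)=\|W\{\alpha(x)\otimes\beta(y)\}\|^2$. Suppose that*

$$
E\|\alpha\|^2\le w_1,\qquad E\|\beta\|^2\le w_2,\qquad EG\le w_3,
$$

*where each $w_l\ge1/N$. If $0\le a\le\frac12$ and $0<\epsilon=2\rho n^a\le1$, then*

$$
E_\rho G\le2N^{6\epsilon}(w_1w_2)^{1/2-a}\,w_3^{1/2+a}. \tag{B.2}
$$

*If in addition each row of $W$ is a tensor product of two vectors, then*

$$
E_\rho G\le N^{4\rho}w_3. \tag{B.3}
$$

*Proof.* Expanding the density gives

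$$
E_\rho G=\sum_{D\ge0}\rho^Dc_D,\qquad c_D=\sum_{|I|=D}\hat G(I,I).
$$

Two bounds on $c_D$ will be combined.

For the first, let $f(z)=E_xG(x,x\circ z)$, where $\circ$ is the componentwise product. Then $\hat f(I)=\hat G(I,I)$, $0\le f\le N^2$ and $Ef\le w_3$. Hence

$$
\|f\|_{1+\epsilon}\le(N^{2\epsilon}w_3)^{1/(1+\epsilon)}\le N^{3\epsilon}w_3 .
$$

There are at most $n^D$ sets of size $D$, and so (B.1) and the Cauchy–Schwarz inequality give

$$
|c_D|\le(n/\epsilon)^{D/2}N^{3\epsilon}w_3. \tag{B.4}
$$

For the second, put $\Phi=\alpha\alpha^{\mathrm T}$, $\Psi=\beta\beta^{\mathrm T}$ and $\Pi=W^{\mathrm T}W$. Then $0\preceq\Pi\preceq I$ and $G=\mathrm{tr}\{\Pi(\Phi\otimes\Psi)\}$. Let $\bar\Phi=E\Phi$, $\bar\Psi=E\Psi$ and $S=\bar\Phi\otimes\bar\Psi$. The range of each $\Phi(x)$ lies in that of $\bar\Phi$, and negative powers are taken on that range; likewise for $\Psi$. Define

$$
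\Phi_*(x)=\bar\Phi^{-1/4}\Phi(x)\bar\Phi^{-1/4},\qquad\Psi_*(y)=\bar\Psi^{-1/4}\Psi(y)\bar\Psi^{-1/4}.
$$

Then

$$
c_D=\mathrm{tr}(S^{1/4}\Pi S^{1/4}\,T_D),\qquad T_D=\sum_{|I|=D}\hat\Phi_*(I)\otimes\hat\Psi_*(I).
$$

Since $S^{1/2}\Pi S^{1/2}\preceq S$,

$$
\|S^{1/4}\Pi S^{1/4}\|^2=\mathrm{tr}(\Pi S^{1/2}\Pi S^{1/2})\le\mathrm{tr}(\Pi S)=EG\le w_3. \tag{B.5}
$$

To bound $T_D$, introduce the nonnegative function $K_1(x,x')=\mathrm{tr}\{\Phi_*(x)\Phi_*(x')\}$, and define $K_2$ from $\Psi_*$ in the same way. Applying (B.1) at level $2D$ on the cube $\{-1,1\}^{2n}$,

$$
\|T_D\|^2=\sum_{|I|=|I'|=D}\hat K_1(I,I')\hat K_2(I,I')\le\epsilon^{-2D}\|K_1\|_{1+\epsilon}\|K_2\|_{1+\epsilon}. \tag{B.6}
$$

Now $\|K_1\|_1=\mathrm{tr}\,\bar\Phi\le w_1$. Also $K_1(x,x')\le\|\Phi_*(x)\|\,\|\Phi_*(x')\|$ and $\Phi\preceq NI$, so that

$$
\|K_1\|_2\le E\|\Phi_*\|^2=E\,\mathrm{tr}(\Phi\bar\Phi^{-1/2}\Phi\bar\Phi^{-1/2})\le N\,E\,\mathrm{tr}(\Phi\bar\Phi^{-1})\le N^2 .
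$$

Hölder's inequality, with $\vartheta=2\epsilon/(1+\epsilon)$, yields $\|K_1\|_{1+\epsilon}\le w_1^{1-\vartheta}N^{2\vartheta}\le N^{6\epsilon}w_1$. Similarly $\|K_2\|_{1+\epsilon}\le N^{6\epsilon}w_2$. Together with (B.5) and (B.6) this shows that

$$
|c_D|\le\epsilon^{-D}N^{6\epsilon}(w_1w_2w_3)^{1/2}. \tag{B.7}
$$

Raise (B.4) to the power $2a$ and (B.7) to the power $1-2a$, and multiply:

$$
|c_D|\le(n^a/\epsilon)^DN^{6\epsilon}(w_1w_2)^{1/2-a}w_3^{1/2+a}.
$$

Since $\rho n^a/\epsilon=\frac12$, summing over $D$ proves (B.2).

In the case of product rows, $G=\sum_lf_l(x)h_l(y)$ has at most $N$ terms, where the functions can be scaled so that $0\le f_l,h_l\le N$. By (B.1) and the Cauchy–Schwarz inequality,

$$
E_\rho(f_lh_l)\le\|f_l\|_{1+\rho}\|h_l\|_{1+\rho}\le\{N^{2\rho}E(f_lh_l)\}^{1/(1+\rho)}.
$$

By concavity the sum over $l$ is at most $(N^{3\rho}w_3)^{1/(1+\rho)}\le N^{4\rho}w_3$. ∎

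### B.2. Expansion of the scheme

Write $Z_u=\sum_{t=0}^kZ_{ut}$, where $Z_{ut}=\phi_{us_t}(X_{s_t})$ for $t\ge1$. The remainder $Z_{u0}$ involves no column in $s$. Since $F$ is multilinear in the leaves,

$$
F=\sum_\lambda F_\lambda,
$$

where $\lambda$ ranges over the $(k+1)^L=p^{o(1)}$ ways of giving each leaf a mark in $\{0,\ldots,k\}$, and $F_\lambda$ is computed with $Z_{u,\lambda(u)}$ at leaf $u$. Let $F^\circ$ be the term in which all marks are 0. It has the same distribution under $P_0$ and $P_1$.

A *region* consists of a node $v$ and a set $H$ of nodes strictly below it, none below another. Regard the lists at $H$ as free arguments, and place $Z_{u,\lambda(u)}$ at each remaining leaf below $v$. The list at $v$ is then a linear function of the tensor product of the arguments. Call its matrix $M$. The *type* of the region is the set $A\subseteq[k]$ of nonzero marks on the remaining leaves. Among the columns in $s$, the matrix $M$ involves only those indexed by $A$.

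It is claimed that, for unit vectors $d$,

$$
E_0\|d^{\mathrm T}M\|^2\le(k+1)^{2L}\kappa\,p^{-|A|},\qquad E_0\|M\|^2\le(k+1)^{2L}\kappa R\,p^{-|A|}. \tag{B.8}
$$

To see this, first let $M'$ be defined like $M$, but with $Z_u$ instead of $Z_{u0}$ at leaves marked 0. Expand $\tilde Z_v$ as a polynomial in the random signs of section 2.3. Each column of $M'$ is the coefficient of a monomial, consisting of one additive error from each node in $H$, and of $e_{us_{\lambda(u)}}$ for each remaining leaf $u$ with a nonzero mark.

Different columns, and different values of $(s_t)_{t\in A}$, give different monomials, and these are orthonormal. So by (4) the sum of $E_0\|d^{\mathrm T}M'\|^2$ over the $p^{|A|}$ values of $(s_t)_{t\in A}$ is at most $\kappa$, and its average is at most $\kappa p^{-|A|}$.

Substituting $Z_{u0}=Z_u-\sum_{t\ge1}Z_{ut}$ expresses $M$ as a signed sum of at most $(k+1)^L$ matrices like $M'$, each of whose types contains $A$. This proves the first part of (B.8), and summing over coordinate vectors $d$ gives the second. The same argument, with $H$ consisting of the children of $v$, shows that

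$$
\|W_v\|_{\rm op}^2\le\kappa. \tag{B.9}
$$

By (B.8) with $H$ empty, $E_0F_\lambda^2\le p^{-\delta+o(1)}$ whenever $\lambda$ has a nonzero mark. Markov's inequality and a union bound now prove the theorem under $P_0$.

### B.3. Change of measure

Put $\xi_{it}=Y_iX_{is_t}$, $\sigma_i=Y_i^{k+1}$ and $\mu=(2n^{-1}\log p)^{1/2}$, so that $\mu_t\le\mu\to0$. Write $\xi_{iA}$ and $\mu_A$ for products over $t\in A$, and let $\ell_t=\prod_i(1+\mu_t\xi_{it})$. From (1), the likelihood ratio of the columns indexed by $A$ is

$$
\Lambda_A=\prod_{t\in A}\ell_t\cdot\prod_i\frac{1+\rho\sigma_i\mu_{A^c}\xi_{iA}}{1+\rho\sigma_i\mu_{[k]}}, \tag{B.10}
$$

and

$$
E_1\xi_{iA}=\frac{\mu_A+\rho\sigma_i\mu_{A^c}}{1+\rho\sigma_i\mu_{[k]}}. \tag{B.11}
$$

If $A$ is nonempty and proper then (B.11) equals $\mu_A+O(\rho\mu)$. Chebyshev's inequality shows that, under $P_1$, $\sum_i\sigma_i\xi_{iA}=O_P(n\mu)$ and

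$$
\log\ell_t=\mu_t\sum_i\xi_{it}-\tfrac12n\mu_t^2+O(n\mu^3)=r_t\log p+o_P(\log p).
$$

Since $\log(1+z)\le z$ and $k\ge2$, the logarithm of the last product in (B.10) is at most $O_P(\rho n\mu^2)=o_P(\log p)$. Hence there are a sequence $\delta_p\to0$ and an event $\mathcal A$, with $P_1(\mathcal A)\to1$, on which

$$
\ell_t\le p^{r_t+\delta_p}\ \text{ for all }t,\qquad\Lambda_A\le p^{r_A+\delta_p}\ \text{ for all proper }A .
$$

Write $U\prec z$ if, for each $\eta>0$, there is $C>0$ such that $P_1(\mathcal A\cap\{U>p^\eta z\})\le p^{-C}$ for large $p$, uniformly over regions and marks.

Suppose $U\ge0$ depends only on $s$, the columns outside $s$, and the columns indexed by a proper set $A$. Changing measure and using Markov's inequality gives $P_1(\mathcal A\cap\{U>z\})\le p^{r_A+\delta_p}E_0U/z$. Thus

$$
U\prec p^{r_A}E_0U. \tag{B.12}
$$

In particular, by (B.8), a region of proper type $A$ satisfies

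$$
\|d^{\mathrm T}M\|^2\prec\kappa p^{-b_A},\qquad\|M\|^2\prec\kappa Rp^{-b_A}. \tag{B.13}
$$

### B.4. A step at which all interacting columns meet

Put $\Delta=\kappa^2R^{3/2-a}p^{-b}$ in case (a), and $\Delta=\kappa Rp^{-b}$ in case (b). In both cases $\kappa\Delta\le p^{-\delta}$ and $\kappa R\le p^k$.

**Lemma 2.** *Suppose a region has matrix $M=W_v(\alpha\otimes\beta)$, where $\alpha$ and $\beta$ are the matrices of regions at the children of $v$, whose types $A$ and $B$ are proper and have union $[k]$. Then $\|M\|^2\prec\Delta$.*

*Proof.* Choose $t\in A\setminus B$ and $t'\in B\setminus A$, and put $O=[k]\setminus\{t,t'\}$. Let $\mathcal F$ be generated by $s$ and all columns other than $s_t$ and $s_{t'}$. Define $x_i=\xi_{it}$ and $y_i=\sigma_i\xi_{iO}\xi_{it'}$.

Given $\mathcal F$, the matrix $\alpha$ is a function of $x$ alone, and $\beta$ of $y$ alone. Under $P_0$ the pair $(x,y)$ is conditionally uniform. Under $P_1$, by (B.10), its conditional density is

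$$
\frac{\Lambda_{[k]}}{\Lambda_O}=\frac{\ell_t\ell_{t'}\prod_i(1+\rho x_iy_i)}{\prod_i(1+\rho\sigma_i\mu_t\mu_{t'}\xi_{iO})}. \tag{B.14}
$$

The denominator is at least $(1-\rho\mu^2)^n=p^{-o(1)}$.

Fix $\eta>0$ and put

$$
w_1=\kappa Rp^{\eta-b_A-r_t},\qquad w_2=\kappa Rp^{\eta-b_B-r_{t'}},\qquad w_3=Rp^{\eta-b-r_t-r_{t'}} .
$$

The variables $E_0(\|\alpha\|^2\,|\,\mathcal F)$, $E_0(\|\beta\|^2\,|\,\mathcal F)$ and $E_0(\|M\|^2\,|\,\mathcal F)$ involve only those columns in $s$ indexed by $A\setminus\{t\}$, $B\setminus\{t'\}$ and $O$, respectively. Let $\mathcal E\in\mathcal F$ be the event that they are at most $w_1$, $w_2$ and $\kappa w_3$, respectively. By (B.8) and (B.12), $P_1(\mathcal A\setminus\mathcal E)$ is bounded by a negative power of $p$.

Put $N=p^{2k}$, and let $\mathcal T$ be the event that $\|\alpha\|^2\le N$ and $\|\beta\|^2\le N$. By (B.13), $P_1(\mathcal A\setminus\mathcal T)$ is also bounded by a negative power of $p$.

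On $\mathcal E$, apply Lemma 1 conditionally on $\mathcal F$. Take $W=\kappa^{-1/2}W_v$, which is allowed by (B.9), and replace each of $\alpha$ and $\beta$ by zero where its squared norm exceeds $N$. Each $w_l$ is at least $1/N$, and $N^{6\epsilon}=p^{o(1)}$ by (A.1). In case (a), (B.14), (B.2) and the inequality $b_A+b_B\ge b$ give

$$
E_1(\|M\|^2\,1_{\mathcal A\cap\mathcal T}\,|\,\mathcal F)\le p^{r_t+r_{t'}+o(1)}\,\kappa\,(w_1w_2)^{1/2-a}w_3^{1/2+a}\le p^{2\eta}\Delta
$$

for large $p$. In case (b), (B.3) gives the bound $p^{r_t+r_{t'}+o(1)}\kappa w_3\le p^{2\eta}\Delta$. Since $\eta$ is arbitrary, Markov's inequality completes the proof. ∎

### B.5. Completion of the proof

Fix $\lambda$ with at least one nonzero mark. Working upwards, call $v$ a *cut* if all of $1,\ldots,k$ occur as marks on those leaves at or below $v$ that are not below an earlier cut. Since $k\ge2$, no leaf is a cut.

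To a cut $v$ attach the region in which $H$ consists of the highest cuts strictly below $v$, and denote its matrix by $M_v$. Neither child of $v$ is a cut. Indeed, if one were, the other would supply all $k$ marks and be a cut too, leaving no marks for $v$. The regions at the children therefore have proper types with union $[k]$, and Lemma 2 gives $\|M_v\|^2\prec\Delta$.

If the root is not a cut, attach a region to it in the same way. This region has proper type, and so its matrix $M_*$ satisfies $\|c^{\mathrm T}M_*\|^2\prec\kappa$ by (B.13). If the root is a cut, take $M_*$ to be the identity.

The term $F_\lambda$ is obtained by composing these maps. The Frobenius norm dominates the operator norm, and the norm of a tensor product is the product of the norms. Hence

$$
F_\lambda^2\le\|c^{\mathrm T}M_*\|^2\prod_{\text{cuts }v}\|M_v\|^2 .
$$

There are only $p^{o(1)}$ pairs $(\lambda,v)$. So, with $P_1$-probability converging to 1, all the bounds marked $\prec$ hold simultaneously with $\eta=\delta/4$. If $\lambda$ has $h\ge1$ cuts then

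$$
F_\lambda^2\le p^\eta\kappa\,(p^\eta\Delta)^h\le p^{2\eta}\kappa\Delta\le p^{-\delta/2}.
$$

If it has none then its type $A$ is nonempty and proper, and (B.13) gives $F_\lambda^2\le p^\eta\kappa p^{-b_A}\le p^{-\delta/2}$. Summing over $\lambda$ yields $|F-F^\circ|\le p^{-\delta/4+o(1)}$, which proves the theorem.

Finally, suppose each $r_t=0$, $a=0$, and $\rho\le\frac12$ is fixed. Then each $\ell_t$, each $\Lambda_A$ with $A$ proper, and the denominator in (B.14) all equal 1. The only change is that $\Delta$ must be multiplied by $N^{6\epsilon}=p^{24k\rho}$. This proves the statement following Theorem 1. ∎

## Appendix C. Proofs of Proposition 1 and Theorem 2

### C.1. A criterion for stability

Suppose the perturbed leaves are independent, with second-moment matrices at most $\nu I$, and that $\|W_v\|_{\rm op}\le1$ for each $v$. If the children of $v$ have second-moment matrices at most $\nu'I$ and $\nu''I$, then that of $\tilde Z_v$ is at most $(\nu'+1)(\nu''+1)I$. Since $(\nu'+1)(\nu''+1)+2\le(\nu'+2)(\nu''+2)$, induction gives

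$$
E(\tilde Z_v\tilde Z_v^{\mathrm T})\preceq(\nu+2)^LI\quad\text{for all }v. \tag{C.1}
$$

### C.2. Proof of Proposition 1

Adjoin the constant 1 to each list. Centre the summands in (2), absorbing their means into $\phi_{u0}$. Then replace each list by an orthonormal basis, in $L^2(P_0)$, for the span of its entries. These operations preserve the forms (2) and (3), and the standardised output is a unit linear combination of the final list.

The lists at two children are independent, and so their tensor product has identity second-moment matrix. Hence $W_vW_v^{\mathrm T}=I$. A perturbed leaf has second-moment matrix $I+\mathrm{cov}_0(Z_u)\preceq2I$. Now apply (C.1) with $\nu=2$. ∎

### C.3. Proof of Theorem 2

*Parameters.* Take $\eta\in(0,\min(\delta,1))$ so small that $\zeta=\eta(1-2a)/(2k)$ is less than every positive $r_t$. Put $\theta=b/(3-2a)$.

In case (a) let $q_t=\lceil p^{b_t}\rceil$ and $m=\eta$. In case (b) let $q_t=\lceil p^{\theta b_t/b_J}\rceil$ for $t\in J$, similarly for $t\in J^c$, and let $m=\theta+\eta$. By (A.3), $q_t\le\lceil p^{b_t}\rceil$ in both cases.

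Divide the $t$th set of features into $q_t$ groups of nearly equal size. A *cell* is a choice of one group from each set. Put

$$
Q=\prod_tq_t,\qquad g_t=p^{b_t+\zeta}/q_t\ge\tfrac12p^\zeta,\qquad g=\prod_tg_t,
$$

$$
T=\Big\lceil\frac{b+1}{k\zeta}\Big\rceil,\qquad D=\Big\lceil\frac{m\log p}{\log n}\Big\rceil,\qquad n_0=\Big\lfloor\frac n{DT\log p}\Big\rfloor .
$$

By (A.2), $D=n^{o(1)}$, $n_0=n^{1-o(1)}$ and $n_0^D=p^{m+o(1)}$. The number $Q$ is of order $p^b$ in case (a) and of order $p^{2\theta}$ in case (b). In both cases it follows that

$$
h\equiv(\rho^2n_0)^D/g=p^{k\zeta+o(1)},\qquad h^T/Q\to\infty. \tag{C.2}
$$

*Screening.* Set aside disjoint blocks $I_{\tau d}$ of $n_0$ rows, for $\tau\le T$ and $d\le D$. There remain $n'\sim n$ rows. If $r_t>0$, keep feature $j$ of the $t$th set when, summing over the remaining rows,

$$
(n')^{-1/2}\sum_iY_iX_{ij}\ge\{2(r_t-\zeta)\log p\}^{1/2}.
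$$

If $r_t=0$, keep all features in the set.

By (B.11) and Chebyshev's inequality, every $s_t$ is kept with $P_1$-probability converging to 1. By Hoeffding's inequality, each group in the $t$th set has on average at most $2g_t$ kept features that are distributed as under $P_0$. By Chernoff's bound, every group has at most $12g_t$ of them, except with probability at most $kp\,2^{-6p^\zeta}$.

*The scheme.* There is a leaf for each pair $(\tau,t)$, so that $L=kT$. Its entries are indexed by a group $\Gamma$ in the $t$th set and a tuple $\mathbf i\in I_{\tau1}\times\cdots\times I_{\tau D}$. They equal

$$
g_t^{-1/2}\sum_{j\in\Gamma}1\{j\text{ is kept}\}\prod_{d=1}^DX_{i_dj},
$$

multiplied by $\prod_dY_{i_d}$ when $t=1$. This has the form (2).

For each $\tau$ and each cell $\mathcal C$, multiply the $k$ corresponding entries having the same $\mathbf i$, sum over $\mathbf i$, and divide by $n_0^{D/2}$. The result is

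$$
V_\tau(\mathcal C)=g^{-1/2}\sum_{\mathbf j\in\mathcal C,\ \rm kept}z_\tau(\mathbf j),\qquad z_\tau(\mathbf j)=\prod_{d=1}^D\Big(n_0^{-1/2}\sum_{i\in I_{\tau d}}Y_i\prod_tX_{ij_t}\Big).
$$

The final list has entries $\prod_\tau V_\tau(\mathcal C)$, and $F$ is their sum divided by $Q^{1/2}$.

In case (a), form all products indexed by $(\mathcal C,\mathbf i)$, adjoining one set at a time. The $V_\tau(\mathcal C)$s are linear forms in these, and are multiplied cell by cell. This scheme is elementary and has width $Qn_0^D=p^{b+\eta+o(1)}$.

In case (b), form such products separately within $J$ and within $J^c$. This gives two matrices, each with $O(p^\theta)$ rows and $n_0^D$ columns. One step produces all the $V_\tau(\mathcal C)$s as normalised inner products of their rows. The width is $p^{2\theta+\eta+o(1)}$.

In both cases every $W_v$ has orthonormal rows.

*Stability.* Under $P_0$, condition on the screening rows. The perturbed leaves are then independent, and each has a diagonal second-moment matrix. The diagonal entries are twice the number of kept features in a group, divided by $g_t$. Their maximum, $\nu$, never exceeds $4p$, and exceeds 24 with probability at most $kp\,2^{-6p^\zeta}$. Hence $E_0(\nu+2)^L=O(1)$, and (C.1) shows that $\kappa$ is bounded. In particular $E_0F^2=O(1)$.

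*Power.* Under $P_1$, condition on $s$ and the screening rows. It can be assumed that $s$ is kept and that each cell contains $O(g)$ kept tuples.

If $\mathbf j\ne\mathbf j'$ then some feature outside $s$ belongs to exactly one of these tuples. Reversing its signs on $I_{\tau1}$ shows that $z_\tau(\mathbf j)$ and $z_\tau(\mathbf j')$ are orthogonal. Also $E_1z_\tau(\mathbf j)^2=1$ for $\mathbf j\ne s$.

By (B.11), each of the $D$ independent factors of $z_\tau(s)$ has mean $\rho n_0^{1/2}\{1+O(\mu^2/\rho)\}$ and variance at most 1. Both $D\mu^2/\rho$ and $D/(\rho^2n_0)$ converge to zero. Therefore $z_\tau(s)/(gh)^{1/2}\to1$ in mean square.

Expand $Q^{1/2}F$ as a sum of products $g^{-T/2}\prod_\tau z_\tau(\mathbf j_\tau)$. These products are mutually orthogonal, since different values of $\tau$ use different rows. The product in which every $\mathbf j_\tau=s$ equals $h^{T/2}\{1+o_P(1)\}$. The others have total second moment $O(Q+h^{T-1})$, which is $o(h^T)$ by (C.2). Hence $F\to\infty$ in probability.

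The entries for cells not containing $s$ have sum of squares $O_P(Q)=o_P(h^T)$. So, with probability converging to 1, the cell containing $s$ has the largest entry. That cell contains $O(g)$ kept tuples, which is fewer than $R$ for large $p$. Among them $\sum_{\mathbf j\ne s}z_1(\mathbf j)^2=O_P(g)$, whereas $z_1(s)^2/(gh)\to1$ in probability. Ranking by $z_1(\mathbf j)^2$ therefore identifies $s$. ∎

## References

Alman, J., 2019. An illuminating algorithm for the light bulb problem. In: Symposium on Simplicity in Algorithms.

Alman, J., Zhang, H., 2023. Generalizations of matrix multiplication can solve the light bulb problem. In: IEEE Symposium on Foundations of Computer Science.

Austrin, P., Kaski, P., Kubjas, K., 2019. Tensor network complexity of multilinear maps. In: Innovations in Theoretical Computer Science. arXiv:1712.09630.

Ben-Aroya, A., Regev, O., de Wolf, R., 2008. A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs. In: IEEE Symposium on Foundations of Computer Science.

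Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., Rudich, S., 1994. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In: ACM Symposium on Theory of Computing.

Dagan, Y., Shamir, O., 2018. Detecting correlations with little memory and communication. In: Conference on Learning Theory.

Dubiner, M., 2010. Bucketing coding and information theory for the statistical high-dimensional nearest-neighbor problem. IEEE Transactions on Information Theory 56 (8), 4166–4179.

Fan, J., Lv, J., 2008. Sure independence screening for ultrahigh dimensional feature space (with discussion). Journal of the Royal Statistical Society, Series B 70 (5), 849–911.

Hackbusch, W., Kühn, S., 2009. A new scheme for the tensor representation. Journal of Fourier Analysis and Applications 15 (5), 706–722.

Hall, P., Xue, J.-H., 2014. On selecting interacting features from high-dimensional data. Computational Statistics and Data Analysis 71, 694–708.

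Karppa, M., Kaski, P., Kohonen, J., 2018. A faster subquadratic algorithm for finding outlier correlations. ACM Transactions on Algorithms 14 (3), 31.

Miller, W., 1975. Computational complexity and numerical stability. SIAM Journal on Computing 4 (2), 97–107.

O'Donnell, R., 2014. Analysis of Boolean Functions. Cambridge University Press.

O'Donnell, R., Wu, Y., Zhou, Y., 2014. Optimal lower bounds for locality-sensitive hashing (except when $q$ is tiny). ACM Transactions on Computation Theory 6 (1), 5.

OpenAI, 2026. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.

Renner, R., 2005. Security of quantum key distribution. Ph.D. thesis, ETH Zürich.

Rossman, B., 2008. On the constant-depth complexity of $k$-clique. In: ACM Symposium on Theory of Computing.

Thanei, G.-A., Meinshausen, N., Shah, R. D., 2018. The xyz algorithm for fast interaction search in high-dimensional data. Journal of Machine Learning Research 19 (37), 1–42.

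Valiant, G., 2015. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. Journal of the ACM 62 (2), 13.

Valiant, L. G., 1988. Functionality in neural nets. In: Workshop on Computational Learning Theory.

Wein, A. S., 2025. Computational complexity of statistics: new insights from low-degree polynomials. arXiv:2506.10748.
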